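\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\na}{(1+1)~NA\xspace}
\newcommand{\half}{\textsc{Half}\xspace}
\newcommand{\quarter}{\textsc{Quarter}\xspace}
\newcommand{\twoq}{\textsc{TwoQuarters}\xspace}
\newcommand{\localopt}{\textsc{LocalOpt}\xspace}
\title{Tight Runtime Bounds for Neuroevolution on Unions of Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \na of Fischer, Larsen and Witt trains an OR of $N$ threshold neurons to classify the points of the unit circle, using harmonic mutation on a grid of resolution~$r$. They proved an expected optimization time of $O(\log^3 r)$ for one neuron on three example problems. For two neurons they obtained this bound only with constant probability. We show that the expected optimization time is $O(\log^{\min\{2N,6\}} r)$ for every fixed union of arcs, every fixed~$N$ and every starting point, and that this exponent is best possible for each~$N$. In particular, one neuron takes expected time $\Theta(\log^2 r)$ on every such problem. Two neurons take expected time $\Theta(\log^4 r)$ on \twoq, which answers a question left open by these authors. We also show that the runtime becomes exponential in~$N$ when the network grows.
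\end{abstract}

\section{Introduction}

In \emph{neuroevolution}, the parameters of an artificial neural network (ANN) are found by an evolutionary algorithm. Since no gradients are needed, the approach also applies to threshold neurons. Runtime analysis asks how many fitness evaluations such an algorithm needs.

Fischer, Larsen and Witt \cite{FLW23} gave the first results of this kind. Their algorithm, the \na, evolves the angles and biases of $N$ neurons on a grid of resolution~$r$. For one neuron with harmonic mutation, their Theorem~2 bounds the expected optimization time on the problem \quarter by $O(\log^3 r)$, and they carry this bound over to \twoq and \localopt. For two neurons on \twoq, they prove it only with constant probability, since the neurons can block each other. They leave open whether the expected time is then better than polynomial in~$r$. For general problems, their bound is $O((r\log r)^{2N})$.

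Subsequent work has studied other models. Fischer, Warwicker and Witt \cite{FWW24} add a third parameter to the neuron and consider dynamic fitness evaluation. Lv et al.\ \cite{LQS24,LQL25} analyze the evolution of architectures instead of weights. We are not aware of an improvement of the above bounds for the original algorithm.

We determine the worst-case order of the expected optimization time over the whole class of union-of-arcs problems from \cite{FLW23}. It is $\log^2 r$ for one neuron, $\log^4 r$ for two neurons, and $\log^6 r$ for every fixed number $N\ge3$ of neurons. Table~\ref{tab:results} compares the results. We use the success criterion of \cite{FLW23} whenever there are at most as many neurons as arcs, which includes all their examples and all our matching lower bounds. With more neurons than arcs the optima are not isolated, and we measure the time to reach classification error $O(1/r)$.

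\begin{table}[ht]
\centering\small
\begin{tabular}{lcll}
Problem & $N$ & \cite{FLW23} & This paper\\\hline\hline
\quarter, \twoq, \localopt & $1$ & $O(\log^3 r)$ & $\Theta(\log^2 r)$\\
\twoq & $2$ & $O((r\log r)^4)$ & $\Theta(\log^4 r)$\\
\twoq, with constant probability & $2$ & $O(\log^3 r)$ & $O(\log^2 r)$\\
any union of arcs & fixed & $O((r\log r)^{2N})$ & $O(\log^{\min\{2N,6\}} r)$\\\hline
\end{tabular}
\caption{Optimization times with harmonic mutation, in expectation unless stated otherwise. For each $N$, some problem attains the last bound.}
\label{tab:results}
\end{table}

The upper bounds exploit steps that leave the fitness unchanged. The analysis in \cite{FLW23} waits for a simultaneous change of angle and bias. We show that the two changes can be made one after the other, because the first one survives long enough. The same principle removes redundant neurons, after which moving three neurons always suffices for an improvement. For the lower bounds, we show that a neuron which has fitted one end of its arc to the data almost stops moving, so only a simultaneous jump of many parameters can leave a local optimum.

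Several ingredients have earlier sources. Jumps into a target of constant size are used in \cite{FLW23}. Dietzfelbinger et al.\ \cite{DRWW08} proved the bound $\Theta(\log^2 r)$ for harmonic steps in a one-dimensional process, and our $\Omega(\log^2 r)$ bound is a simple instance of their potential method; see also \cite{DDK18}. Exponential potentials in drift analysis go back to Hajek \cite{Haj82}. Our exchange lemma is related to the fact that optimal sets of disjoint segments in a sequence can be built by adding or splitting one segment at a time \cite{Csu04,GN14}. The proofs below are self-contained.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:runtime} proves the upper bounds, the matching lower bounds and the result for growing networks. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

The model is that of \cite{FLW23} with two-dimensional inputs. We describe it in terms of arcs.

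\subsection{ANNs with Two Layers}

Identify the unit circle with $\T=\mathbb{R}/2\pi\Z$. We write $|\cdot|$ for length, and ``right'' means counterclockwise. A neuron with normal direction $\theta_i$ and bias $\cos w_i$, where $w_i\in[0,\pi]$, outputs~$1$ exactly on the arc
\[
A_i=[\theta_i-w_i,\ \theta_i+w_i].
\]
We call $\theta_i$ its \emph{center}, $w_i$ its \emph{half-width} and $\theta_i\pm w_i$ its \emph{endpoints}. The output layer computes an OR, so the network classifies $U=A_1\cup\dots\cup A_N$ as positive. The centers and half-widths are the $2N$ \emph{coordinates} of a \emph{configuration} $x\in X=(\T\times[0,\pi])^N$. Let $\|x-y\|$ be the largest distance between corresponding coordinates.

Given the set $S\subseteq\T$ of positive points, the \emph{loss} of $x$ is $L(x)=|U\triangle S|$ and its fitness is $1-L(x)/(2\pi)$. We have
\begin{equation}
|L(x)-L(y)|\le 4N\|x-y\|. \label{eq:lip}
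\end{equation}
Put $L^*=\min_X L$. Isolated points are ignored when we count components of a union of arcs. Thus $n$ neurons can represent such a set, up to finitely many points, if and only if it has at most $n$ components. To \emph{flip} an interval $J$ in a set $V$ means to replace $V$ by $V\triangle J$.

\subsection{Algorithm}

A \emph{search point} is a vector $(\varphi_1,b_1,\dots,\varphi_N,b_N)\in\{0,\dots,r\}^{2N}$. We identify it with the configuration given by
\[
\theta_i=2\pi\varphi_i/r,\qquad w_i=\arccos(2b_i/r-1).
\]
Let $H=\sum_{j=1}^r 1/j=\Theta(\log r)$. Unless stated otherwise, the \na starts from a uniformly random search point~$x_0$. It obtains $x_{t+1}$ from $x_t$ as follows.
\begin{enumerate}
\item \emph{Mutation.} Select each entry independently with probability $1/(2N)$. Add $\pm\ell$ to each selected entry, with an independent uniform sign and an independent $\ell$ satisfying $\prob(\ell=j)=1/(jH)$ for $1\le j\le r$. Reduce $\varphi_i$ modulo $r$ and $b_i$ modulo $r+1$. Call the result~$y$.
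\item \emph{Selection.} If $L(y)\le L(x_t)$, then $y$ is \emph{accepted} and $x_{t+1}=y$. Otherwise $x_{t+1}=x_t$.
\end{enumerate}
The \emph{grid distance} between two values of a coordinate is the cyclic distance between the integers that represent them.

\subsection{Problems}

\begin{definition}
A \emph{union of $k$ arcs} is a set $S\ne\T$ consisting of $k\ge1$ pairwise disjoint closed arcs of positive length. The components of $\T\setminus S$ are its \emph{gaps}. We write $a$ for the least length of an arc or gap and $\partial S$ for the set of the $2k$ boundary points.
\end{definition}

The examples of \cite{FLW23} are $\half=[0,\pi]$, $\quarter=[0,\pi/2]$,
\begin{align*}
\twoq&=[0,\pi/2]\cup[\pi,3\pi/2],\\
\localopt&=[0,\pi/3]\cup[2\pi/3,\pi]\cup[4\pi/3,11\pi/6].
\end{align*}
Except in Theorem~\ref{thm:growing}, $S$ and $N$ are fixed, constants may depend on them, and $r$ is sufficiently large. No divisibility condition on $r$ is needed.

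\paragraph{Optimization time}
For $N\le k$ we follow \cite{FLW23}: a search point is \emph{successful} if each of its entries differs by less than~$1$ from the corresponding real-valued entry of one optimal configuration. For $N>k$ we have $L^*=0$, and we call a search point successful if its loss is at most $C^*/r$. Here $C^*=C^*(S,N)$ is a constant chosen in the proof of Lemma~\ref{lem:near}. The \emph{optimization time} $T$ is the first $t$ for which $x_t$ is successful.

\section{Runtime Analysis}
\label{sec:runtime}

Our main result is the following upper bound.

\begin{theorem}
\label{thm:upper}
Consider the \na with $N\ge1$ neurons on any union of arcs.
\begin{enumerate}
\item From every initial search point, $\E[T]=O(\log^{\min\{2N,6\}} r)$.
\item From a uniformly random initial search point, $T=O(\log^2 r)$ with probability $\Omega(1)$.
\end{enumerate}
\end{theorem}

The proof needs some estimates for the mutation operator and a drift lemma.

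\begin{lemma}
\label{lem:mut}
The following holds for one mutation, before selection.
\begin{enumerate}
\item[(a)] A given value at grid distance $d\ge1$ from the current value of a coordinate is produced with probability between $1/(4NdH)$ and $1/(2NdH)$. An interval of centers or half-widths of length $\rho$ contains $O(\rho r+1)$ grid values.
\item[(b)] Fix $\kappa>0$ and let $\rho\ge C/r$ for a large enough $C=C(\kappa)$. Assign to each of $j$ coordinates an interval of length $\rho$ that lies within distance $\rho/\kappa$ of its current value and, for a half-width, inside $[\kappa,\pi-\kappa]$. With probability $\Omega(H^{-j})$, these coordinates land in their intervals and nothing else changes. In particular, this bound holds for landing within a fixed positive distance of arbitrary prescribed values.
\item[(c)] Uniformly in $s>0$, a given coordinate changes by an amount in $[s,2s]$ with probability $O(1/H)$. For half-widths, steps in which the bias wraps around are not counted here.
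\end{enumerate}
\end{lemma}

\begin{proof}
With modulus $m\in\{r,r+1\}$, the probability in (a) is $\frac1{4NH}(\frac1d+\frac1{m-d})$, and $d\le m-d$. The map $w\mapsto b=r(1+\cos w)/2$ has slope at most $r/2$ in absolute value, which gives the count in~(a).

On $[\kappa,\pi-\kappa]$ this slope is $\Omega(r)$ in absolute value. So each interval in (b) contains $\Omega(\rho r)$ grid values, each of probability $\Omega(1/(\rho rH))$. The coordinates mutate independently, and the remaining ones are all unchanged with probability at least $1/4$.

For centers, (c) follows from (a). Increasing a half-width $w$ by $t\le\pi-w$ without wrapping takes a step of size $\ell(t)=\frac r2\int_0^t\sin(w+\xi)\,d\xi$. Concavity gives $\sin(w+2\xi)\le2\sin(w+\xi)$ for $w+2\xi\le\pi$, and so $\ell(t)\le4\ell(t/2)$. The relevant step sizes therefore lie in $[\ell(s),4\ell(s)]$, and their reciprocals sum to $O(1)$. Decreasing $w$ is symmetric.
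\end{proof}

The next lemma says that a bounded number of preparatory moves, each of probability $\Omega(1/H)$, costs only $O(H)$ time if the preparation is undone at rate $O(1/H)$. The constant in the latter rate may be arbitrarily large. We write $\E[Y;A]$ for $\E[Y\mathbf 1_A]$.

\begin{lemma}
\label{lem:drift}
Let $\tau$ be the time at which a Markov chain $(x_t)$ first enters a target set. Let $Z_t=Z(x_t)\in[0,M]$ for $t<\tau$. Suppose that, whenever $t<\tau$,
\begin{equation}
\E[(Z_t-Z_{t+1})^+;\ \tau>t+1\mid x_t]\le C/H \label{eq:noise}
\end{equation}
and at least one of the following holds:
\begin{enumerate}
\item[(i)] $\prob(\tau=t+1\text{ or }Z_{t+1}\ge Z_t+1\mid x_t)\ge c/H$;
\item[(ii)] $\prob(\tau=t+1\mid x_t)\ge p$.
\end{enumerate}
Then $\E[\tau]=O(H+1/p)$. If (i) always holds, then $\E[\tau]=O(H)$. The implied constants depend only on the positive constants $M$, $C$ and~$c$.
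\end{lemma}

\begin{proof}
Set $Z=M+1$ on the target set. Choose $\lambda>0$ with $c(e^\lambda-1)\ge\lambda C+1$, and let $V_t=e^{\lambda Z_t}$. Then
\[
V_{t+1}-V_t\ge V_t\bigl((e^\lambda-1)\mathbf 1\{Z_{t+1}\ge Z_t+1\}-\lambda(Z_t-Z_{t+1})^+\bigr).
\]
So the drift of $V$ is at least $1/H$ when (i) holds, and at least $-\lambda Ce^{\lambda M}/H$ otherwise. Let $n_1$ and $n_2$ be the expected numbers of steps of these two kinds before time $\min\{\tau,t\}$. Summing the drifts gives
\[
n_1-\lambda Ce^{\lambda M}n_2\le He^{\lambda(M+1)}.
\]
A step of the second kind ends the process with probability at least $p$, so $n_2\le1/p$. If (i) always holds, then $n_2=0$. Now let $t\to\infty$.
\end{proof}

We apply this first to the shape that the loss has near global optima for $N\le k$. It has the same shape near the local optima used in our lower bounds.

\begin{definition}
A configuration $z$ with all half-widths in $(0,\pi)$ is \emph{pinned} if one or both endpoints of each neuron can be designated as \emph{pins} so that, for all $x$ near $z$,
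\begin{equation}
L(x)=L(z)+\sum_{\text{pins }e}|e(x)-e(z)|. \label{eq:pinned}
\end{equation}
Here $e(x)$ is the position of the endpoint $e$ in configuration~$x$.
\end{definition}

Consider finitely many pinned configurations of the same loss $L_0$, and write $g=L-L_0$. Fix $\delta>0$ so small that their closed $3\delta$-neighborhoods are disjoint, satisfy \eqref{eq:pinned}, and contain only half-widths in $[\delta,\pi-\delta]$. The \emph{box} of $z$ is $\{x:\|x-z\|\le\delta\}$, and $B$ is the union of the boxes. A value of a coordinate is \emph{displaced} from $z$ if it differs by more than $2\delta$ from the value in~$z$.

\begin{lemma}
\label{lem:pinned}
Let $x_t$ lie in the box of $z$, and let $g(x_t)\le\gamma$. The following holds with constants independent of~$\gamma$.
\begin{enumerate}
\item[(a)] Mutation produces each displaced value with probability $O(1/(rH))$.
\item[(b)] $\E\bigl[\|x_{t+1}-x_t\|;\ \|x_{t+1}-z\|\le3\delta\mid x_t\bigr]=O((\gamma+1/r)/H)$.
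\item[(c)] There is a constant $C_1$ such that, if $\gamma\ge C_1/r$, the expected time until the search point leaves $B$ or satisfies $g\le\gamma/2$ is $O(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In either direction, a step to a displaced value must cross an interval of length $\delta$, which contains $\Omega(r)$ grid values. Apply Lemma~\ref{lem:mut}(a).

(b) Fix a coordinate and condition on the mutation of all others. Its neuron has a pin~$e$. By \eqref{eq:pinned}, an accepted offspring $y$ within $3\delta$ of $z$ has $|e(y)-e(z)|\le\gamma$. This leaves $O(\gamma r+1)$ values for the coordinate. A value at grid distance $d$ has probability $O(1/(dH))$. It changes the coordinate by $O(d/r)$, since the half-widths stay away from $0$ and~$\pi$. Sum over values and coordinates.

(c) Let $u_i$ and $v_i$ be the signed deviations of $\theta_i$ and $w_i$ from the center of the current box. A neuron with one pin contributes $|u_i\pm v_i|$ to $g$, and we call $u_i\pm v_i$ its \emph{residual}. A neuron with two pins contributes
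\[
|u_i+v_i|+|u_i-v_i|=2\max\{|u_i|,|v_i|\},
\]
and we call both $u_i$ and $v_i$ residuals. Thus $g$ is nondecreasing in the absolute residuals, and their sum $R$ satisfies $R\le g\le2R$. Each residual can be changed through one coordinate without affecting the others.

Take $Z=16N(1-R/\gamma)\in[0,16N]$. While $g>\gamma/2$, some residual has absolute value $s>\gamma/(8N)$, and $s\le2\delta$. If $C_1$ is large, Lemma~\ref{lem:mut}(b) gives probability $\Omega(1/H)$ for moving only this residual towards zero by an amount in $[s/2,s]$. The offspring lies in the $3\delta$-neighborhood, so it is accepted. It either leaves $B$ or raises $Z$ by at least~$1$. This is condition~(i) of Lemma~\ref{lem:drift}.

Within a box, $Z$ is $O(1/\gamma)$-Lipschitz, so (b) bounds its expected change by $O(1/H)$. A change of box has probability $O(1/H)$ by~(a). Hence \eqref{eq:noise} holds as well.
\end{proof}

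Call a union of arcs \emph{aligned} if each left endpoint of one of its components is a left endpoint of an arc of~$S$, and likewise for right endpoints.

\begin{lemma}
\label{lem:optima}
The set $V$ represented by an optimal configuration is aligned and different from~$\T$. If $N\le k$, there are finitely many optimal configurations, and each is pinned with all $2N$ endpoints as pins.
\end{lemma}

\begin{proof}
Removing a gap from $\T$ leaves a single arc of smaller loss, so $V\ne\T$. Suppose a left endpoint $p$ of $V$ is not a left endpoint of~$S$. Then the points just left of $p$ are positive or those just right of $p$ are negative, and moving $p$ slightly lowers the loss. Right endpoints are symmetric, so $V$ is aligned.

Let $N\le k$. If $V$ had fewer than $N$ components, it would differ from $S$. Flipping a short misclassified interval would then lower the loss and add at most one component, contradicting optimality. So $V$ has $N$ components, and these are the $N$ neurons. Alignment leaves finitely many possibilities and implies \eqref{eq:pinned}.
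\end{proof}

We can now bound the time spent near the optimum.

\begin{lemma}
\label{lem:near}
There is a constant $\varepsilon_0>0$ such that $\E[T]=O(\log^2 r)$ from every search point with $L\le L^*+\varepsilon_0$.
\end{lemma}

\begin{proof}[Proof for $N\le k$]
Apply Lemma~\ref{lem:pinned} to the set of all optimal configurations. By compactness, $\{L\le L^*+\varepsilon_0\}\subseteq B$ for small $\varepsilon_0$, so the process never leaves~$B$. After $O(\log r)$ applications of part~(c), which take expected time $O(H\log r)$, we have $g\le C_1/r$.

Only $O(1)$ search points satisfy this inequality. For each optimum $z$, fix a search point $\tilde z$ by rounding every coordinate to a nearest grid value. This point is successful. Let $Z$ count the coordinates in which the current point agrees with the point $\tilde z$ of its box. Any other coordinate is at grid distance $O(1)$ from its value in~$\tilde z$. Correcting it and nothing else has probability $\Omega(1/H)$. This move increases no absolute residual, so it is accepted. The probability that the search point changes at all is $O(1/H)$, as there are $O(1)$ possible successors. By Lemma~\ref{lem:drift}, some $\tilde z$ is reached in expected time $O(H)$.
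\end{proof}

With surplus neurons, several neurons may share an arc and some may move freely. We then use a potential that rewards separating endpoints that nearly coincide.

\begin{proof}[Proof for $N>k$]
Call the $2N$ endpoints and the $2k$ points of $\partial S$ \emph{marks}. Put
\[
m=2N+2k,\qquad \varepsilon_0=\frac{a}{128m},\qquad K=32\cdot2^{m^2}.
\]
Let $C^*/r\le\gamma\le\varepsilon_0$, where $C^*$ is a large constant. Put $\rho_j=\gamma K^{-j}$ and $\rho_*=\rho_{m^2+1}$. We show that, from a loss $L_1\in(\gamma/2,\gamma]$, the loss falls to at most $\max\{\gamma/2,L_1-\rho_*\}$ in expected time $O(H)$. Since $\rho_*=\Omega(\gamma)$, the lemma follows after $O(\log r)$ such phases.

During a phase, no neuron contains a gap, and all half-widths are at most $\pi-a/4$. Define
\[
h(d)=\ln\frac{\min\{\max\{d,\rho_*\},\gamma\}}{\rho_*},\qquad Z=\sum h(\dist(e,e')).
\]
The sum is over all pairs of marks, except pairs formed by the two endpoints of one neuron. The function $h$ is nondecreasing, $O(1/\gamma)$-Lipschitz and constant on $[\gamma,\infty)$. Moreover, $0\le Z=O(1)$.

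\emph{Condition \eqref{eq:noise}.}
The current point and any accepted offspring have all $b_i=\Omega(r)$. An accepted step that wraps a bias therefore has size $\Omega(r)$, which has probability $O(1/H)$. For the other steps, apply the $2N$ independent mutations one at a time and add up the decreases of the individual terms of~$Z$.

A change of one coordinate by an amount $s$ moves at most one mark of a given pair, and moves it by~$s$. Let $D$ be the distance of the pair beforehand. Its term can decrease only if the new distance is below~$\gamma$. If $D>2\gamma$, this needs $s\in[D/2,3D/2]$, which has probability $O(1/H)$ by Lemma~\ref{lem:mut}(c). If $D\le2\gamma$, it needs $s\le3\gamma$, and the decrease is $O(s/\gamma)$. Summing Lemma~\ref{lem:mut}(c) over dyadic ranges of $s$ again gives an expected decrease of $O(1/H)$. This proves \eqref{eq:noise}.

It remains to find, in every state of the phase, a move of probability $\Omega(1/H)$ that is accepted and either raises $Z$ by at least $1$ or lowers $L$ by at least~$\rho_*$.

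\emph{Clusters and cells.}
There are fewer than $m^2$ pairs of marks. So for some $j\in\{1,\dots,m^2\}$, no pair has distance in $(\rho_{j+1},\rho_j]$. Put $\rho=\rho_j$. Any two marks are then either \emph{close}, meaning at distance at most $\rho/K$, or more than $\rho$ apart. Closeness is thus an equivalence relation. We call its classes \emph{clusters}, and the open intervals between consecutive clusters \emph{cells}.

A cell is longer than $\rho$ and lies entirely inside or outside each of $S,A_1,\dots,A_N$. The clusters span a total length of at most $m\rho/K\le\gamma/2$, so some cell is misclassified. Call a neuron
\begin{itemize}
\item \emph{touching} if one of its endpoints is close to a mark that is not its own;
\item \emph{long} if its half-width is at least $a/(4N)$;
\item \emph{dispensable} if the other neurons cover almost all of its positive points.
\end{itemize}

\emph{Two kinds of moves.}
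A \emph{small move} changes a center, or the half-width of a long neuron, by an amount $s\in[\rho/4,\rho/2]$ in a prescribed direction. It has probability $\Omega(1/H)$ by Lemma~\ref{lem:mut}(b) if $C^*$ is large. Note that $s\ge\rho_*$. The move takes each affected close pair in $Z$ to distance at least $\rho/8$, and every other pair keeps at least half its distance. So if the neuron is touching, $Z$ rises by at least $\ln(K/8)-m^2\ln2\ge1$.

A \emph{relocation} moves a dispensable neuron $i$ into $S$, with both endpoints at distance at least $\gamma$ from all other marks. It can be done through one coordinate. If $w_i\le a/4$, all centers in some interval of length $a/2$ put the neuron inside~$S$. If $w_i>a/4$, all half-widths in $[a/16,a/8]$ do so, because the negative points of $A_i$ lie within $\gamma$ of its ends. The distance requirement excludes at most $2m$ intervals of length $2\gamma$, which leaves an interval of constant length. Hence relocation has probability $\Omega(1/H)$. It is accepted and decreases no term of~$Z$. If the neuron was touching, it raises $Z$ by at least $\ln K\ge1$. We may therefore assume that no dispensable neuron is touching.

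\emph{Case 1: a cell in a gap is covered.}
The same gap also contains an uncovered cell. By symmetry, we may assume that it contains a covered cell $J$, followed on the right by a cluster and then by an uncovered cell. Let $P=[\alpha,\beta]$ be the arc of $S$ preceding the gap.

Every neuron covering $J$ has its right endpoint in this cluster, and its intersection with $S$ is empty or an interval ending at~$\beta$. If two neurons covered $J$, one of them would thus be dispensable and touching. So exactly one neuron $i$ covers~$J$. If it is dispensable, relocating it lowers the loss by at least $|J|>\rho$.

Otherwise $A_i$ contains~$\beta$. Any other neuron with an endpoint in the cluster would cover neither adjacent cell. It would lie in the gap and be dispensable and touching. Hence the cluster consists only of the right endpoint of $A_i$, and retracting this endpoint by $s\le\rho/2$ lowers the loss by~$s$. Let $e$ be the left endpoint of $A_i$. One of the following small moves works.
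\begin{itemize}
\item If $e$ is close to $\alpha$, rotate to the left. This costs at most $s$ at $e$, so it is accepted, and the neuron is touching.
\item If $e\in P$ is not close to $\alpha$, rotating to the left lowers the loss by at least~$s$.
\item If $e\notin P$ is not close to $\alpha$, then $A_i\supseteq P$ is long. Reducing $w_i$ lowers the loss by at least~$s$.
\end{itemize}

\emph{Case 2: a cell in an arc $P$ of $S$ is uncovered.}
Some neuron meets $P$ in an interval $Q$ of length at least $a/(2N)$. By symmetry, assume the uncovered cell lies to the left of $Q$ in~$P$. Among the components of $P\setminus U$ that are longer than $\rho$ and lie to the left of $Q$, let $J$ be the rightmost one. Here $U$ includes the single points covered by neurons of half-width~$0$. The right end $q$ of $J$ is the left endpoint of a neuron $A_i=[q,e]$.

A small rotation of $A_i$ to the left newly covers a length $\min\{s,|A_i|\}$ of $J$ and nothing else. It uncovers at most the same length, so it is accepted. If the neuron is touching, we are done. Otherwise $I=[e-\rho,e+\rho]$ contains no marks except those of neuron~$i$.

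If $I$ lies in a gap or in another neuron, then it misses $J$. In that case $|A_i|\ge\rho$, and the rotation lowers the loss by at least~$s$. If not, a component of $P\setminus U$ longer than $\rho$ begins at~$e$. By the choice of $J$, it lies to the right of~$Q$. Then $A_i\supseteq Q$ is long, and increasing $w_i$ by $s$ lowers the loss by~$2s$.

Condition (i) of Lemma~\ref{lem:drift} thus holds throughout the phase, which has expected length $O(H)$.
\end{proof}

Far from the optimum, we use an exchange argument. It is the reason why the exponent stops growing at $N=3$. Call a configuration \emph{thin} if almost every point is covered by at most two neurons.

\begin{lemma}
\label{lem:exchange}
If $x\in X$ is thin and $L(x)>L^*$, then the loss can be strictly lowered by changing at most three neurons.
\end{lemma}

\begin{proof}
We may assume $N\ge4$. Suppose first that some neuron has half-width $0$ or that two neurons intersect. Choose a short misclassified interval $J$ containing no endpoint of a neuron or of~$S$. We find a set $I$ of at most three neurons that includes all neurons covering $J$ and whose union has at most $|I|-1$ components. If two neurons cover $J$, take these two. Otherwise take the neuron of half-width $0$ or the intersecting pair, together with the neuron covering $J$ if there is one. Flipping $J$ in this union adds at most one component, so the neurons in $I$ can represent the result. This changes $U$ only on $J$ and lowers the loss.

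Now suppose the neurons are pairwise disjoint and have positive length. They are then the $N$ components of~$U$. If $U$ is not aligned, moving one endpoint lowers the loss, as in Lemma~\ref{lem:optima}. So let $U$ be aligned, let $V$ be an optimal set, and let $J_1,\dots,J_n$ be the components of the closure of $U\triangle V$. As both sets are aligned, no point is a left endpoint of one and a right endpoint of the other. Hence each $J_\nu$ lies in one component of $U$ or in the closure of one component of $\T\setminus U$.

Flipping $J_\nu$ in $U$ changes the number of boundary points by $2d_\nu$, where $d_\nu\in\{-1,0,1\}$. The $J_\nu$ are disjoint closed arcs, so these changes are additive, as are the changes of the loss. Since $V$ has at most $N$ components, $\sum d_\nu\le0$. Pair each arc having $d_\nu=1$ with its own arc having $d_\nu=-1$, and let every remaining arc form a group by itself.

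The changes of the loss over all groups sum to $L^*-L(x)<0$. So flipping some group gives a set $W$ with smaller loss and at most $N$ components. An arc with $d_\nu=1$ meets at most one component of $U$, and any $J_\nu$ meets at most two. Thus at least $N-3$ components of $U$ are also components of~$W$. Three neurons can represent the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:lip}, the random initial point has $L\le L^*+\varepsilon_0$ with probability $\Omega(1)$. The second statement follows from Lemma~\ref{lem:near} and Markov's inequality.

For the first statement, it remains to bound the time until $L\le L^*+\varepsilon_0$. In every step, all coordinates land within $\varepsilon_0/(4N)$ of a fixed optimum with probability $\Omega(H^{-2N})$. This settles $N\le3$.

Let $N\ge4$, and let $G(x)$ be the largest decrease of the loss obtainable in $X$ by changing three neurons. By \eqref{eq:lip}, $G$ is $8N$-Lipschitz. The thin configurations with $L\ge L^*+\varepsilon_0/2$ form a compact set, because the lengths of triple intersections are continuous. By Lemma~\ref{lem:exchange}, there is $\eta>0$ such that $G\ge3\eta$ on this set. Fix $\omega\in(0,1)$ with $8N\omega\le\min\{\eta,\varepsilon_0\}$.

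Choose a Lipschitz function $\psi\colon[0,\pi]\to[0,1]$ that equals $1$ on $[\omega/2,3\omega/4]$ and vanishes outside $(\omega/4,\omega)$. Put $Z=\sum_i\psi(w_i)$. Since $\psi$ vanishes near $0$ and $\pi$, a step of grid distance $d$ changes it by $O(d/r)$, even if the step wraps around. So Lemma~\ref{lem:mut}(a) gives \eqref{eq:noise}. For a search point $x$ with $L(x)>L^*+\varepsilon_0$, there are two cases.
\begin{itemize}
\item Three neurons of half-width greater than $\omega$ share a point. Among them, take one reaching farthest to the left of this point and one reaching farthest to the right. A remaining one lies in their union. Changing only its half-width, to a value in $[\omega/2,3\omega/4]$, has probability $\Omega(1/H)$. This leaves $U$ unchanged and raises $Z$ by~$1$.
\item No three such neurons share a point. Setting all half-widths up to $\omega$ to zero then gives a thin configuration with loss at least $L^*+\varepsilon_0/2$. Hence $G(x)\ge3\eta-8N\omega\ge2\eta$. With probability $\Omega(H^{-6})$, the six coordinates of a best change land within $\eta/(4N)$ of their targets and nothing else changes. This lowers the loss by at least~$\eta$.
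\end{itemize}
By Lemma~\ref{lem:drift}, the loss drops by $\eta$ or becomes at most $L^*+\varepsilon_0$ in expected time $O(H^6)$. At most $\lceil2\pi/\eta\rceil$ such phases are needed.
\end{proof}

We now show that none of the exponents in Theorem~\ref{thm:upper} can be lowered, even for a random start.

\begin{theorem}
\label{thm:lower}
Consider the \na with a uniformly random initial search point.
\begin{enumerate}
\item On every union of $k\ge N$ arcs, $\prob(T\le t)=O(t/\log^2 r+r^{-1/2})$. Hence $\E[T]=\Theta(\log^2 r)$ for $N=1$ on every union of arcs.
\item On \twoq with $N=2$, we have $T=\Omega(\log^4 r)$ with probability $\Omega(1)$. Hence $\E[T]=\Theta(\log^4 r)$.
\item For every $N\ge3$, there is a union of $N$ arcs on which $T=\Omega(\log^6 r)$ with probability $\Omega(1)$. Hence $\E[T]=\Theta(\log^6 r)$ on this problem.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of 1st statement of Theorem~\ref{thm:lower}]
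By Lemma~\ref{lem:optima}, the values of $\varphi_1$ in successful search points form a set $Y$ of size $O(1)$. Let $\Phi=\ln(1+\dist(\varphi_1,Y))$, using grid distance. Consider an element of $Y$ at distance $d$ from~$\varphi_1$. For $j<d$, at most two values have distance $j$ from this element, and each is at least $d-j$ away from~$\varphi_1$. By Lemma~\ref{lem:mut}(a), the expected positive part of the decrease of $\ln(1+d)$ is at most
\[
\frac1H\sum_{j=0}^{d-1}\frac1{d-j}\ln\frac{1+d}{1+j}
\le\frac1H\sum_{j=0}^{d-1}\frac1{\sqrt{(1+d)(1+j)}}\le\frac2H,
\]
where we used $\ln\xi\le(\xi-1)/\sqrt\xi$ for $\xi\ge1$. So the decreases of $\Phi$ during $t$ steps have expected sum at most $2|Y|t/H$. Initially $\Phi\ge\frac12\ln r$ with probability $1-O(r^{-1/2})$, and success requires $\Phi=0$. Markov's inequality gives the tail bound. The matching upper bounds in all three statements come from Theorem~\ref{thm:upper}.
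\end{proof}

For the other two statements, it is not enough to exhibit a local optimum. A neuron with only one pin can move its other endpoint at no cost, and the search might escape along this plateau. The next definition and lemma rule this out with constant probability.

\begin{definition}
A pinned configuration $z$ with $L(z)>L^*$ is a \emph{trap of order $n$} if the following holds for all sufficiently small $\delta>0$ and all $\gamma\in[0,\delta]$. Whenever $y\in X$ has $L(y)\le L(z)+\gamma$ and between $1$ and $n-1$ coordinates displaced from $z$, some neuron of $y$ with a displaced coordinate has an endpoint within distance $\gamma$ of~$\partial S$.
\end{definition}

\begin{lemma}
\label{lem:trap}
If $N\le k$ and there is a trap of order $n$, then $T=\Omega(\log^n r)$ with probability $\Omega(1)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pinned} to the trap $z$ alone, with a small fixed~$\delta$. Its box $B$ contains no successful point, since $L\ge L(z)>L^*$ on $B$ and successful points have loss $L^*+O(1/r)$. Let $0<\varepsilon\le\delta/(4N)$ be a constant. With probability $\Omega(1)$ we have $\|x_0-z\|\le\varepsilon$, and we condition on this event. The constants in the $O$-terms below do not depend on~$\varepsilon$.

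Let $\sigma$ be the exit time from $B$. Put $t^*=\lfloor\varepsilon H^n\rfloor$, $g_t=g(x_t)$ and $\gamma_j=4N\varepsilon2^{-j}$. Then $0\le g_t\le\gamma_0\le\delta$ for $t<\sigma$. If $\gamma_j\ge C_1/r$, Lemma~\ref{lem:pinned}(c) bounds the expected number of times $t<\sigma$ with $\gamma_{j+1}<g_t\le\gamma_j$ by $O(H)$. At all remaining times $t<\sigma$ we have $g_t\le C_1/r$. Hence, for large~$r$,
\begin{equation}
\E\Bigl[\sum_{t<\min\{\sigma,t^*\}}\frac{g_t+1/r}{H}\Bigr]
=O\Bigl(\sum_{j\ge0}\gamma_j+\frac{t^*}{rH}\Bigr)=O(\varepsilon). \label{eq:budget}
\end{equation}

Consider a step from~$B$. By Lemma~\ref{lem:pinned}(a) and independence, at least $n$ coordinates become displaced with probability $O(H^{-n})$. Suppose instead that an offspring with between $1$ and $n-1$ displaced coordinates is accepted. Then one of these coordinates belongs to a neuron with an endpoint within $g_t$ of~$\partial S$. Given the other coordinates, only $O(g_tr+1)$ values of this coordinate achieve that, and each displaced value has probability $O(1/(rH))$. A union bound over coordinates gives probability $O((g_t+1/r)/H)$.

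By \eqref{eq:budget} and the choice of $t^*$, the probability of leaving $B$ by time $t^*$ through a step that displaces a coordinate is $O(\varepsilon)$. Any other exit by time $t^*$ requires steps within the $2\delta$-neighborhood of $z$ whose lengths sum to at least $\delta-\varepsilon\ge\delta/2$. By Lemma~\ref{lem:pinned}(b), \eqref{eq:budget} and Markov's inequality, this also has probability $O(\varepsilon)$. For small $\varepsilon$, we therefore have $T\ge\sigma>t^*$ with conditional probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of 2nd statement of Theorem~\ref{thm:lower}]
Let $z$ consist of the arcs $[0,5\pi/4]$ and $[\pi/4,3\pi/2]$. It is pinned, with pins at $0$ and $3\pi/2$, and $L(z)=\pi/2>0=L^*$. Its centers are $5\pi/8$ and $7\pi/8$, and both half-widths are $5\pi/8$. We show that $z$ is a trap of order~$4$, taking $\delta<\pi/20$.

The function $F(t)=\dist(t,\pi\Z)$ has slope $1$ on $S$ and $-1$ on the gaps. For $\val(A)=|A\cap S|-|A\setminus S|$, we thus have $\val([p,q])=F(q)-F(p)$ and $L=\pi-\val(U)$. Put
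\[
c(p,q)=\pi/2+F(p)-F(q)=\dist(p,\pi\Z)+\dist(q,\pi/2+\pi\Z).
\]
Let $y$ have between one and three displaced coordinates and loss at most $\pi/2+\gamma$, where $\gamma\le\delta$. Write its arcs as $A_i=[p_i,q_i]$. We claim that
\begin{equation}
L(y)\ge\pi/2+c(p_i,q_j)\quad\text{for some }i,j\in\{1,2\}. \label{eq:claim}
\end{equation}
Note that $U\ne\T$. If the arcs intersect, then $U=[p_i,q_j]$ for some $i,j$, and \eqref{eq:claim} holds with equality. If they are disjoint, then
\[
L(y)=c(p_1,q_1)+c(p_2,q_2)=c(p_1,q_2)+c(p_2,q_1).
\]
This proves \eqref{eq:claim} unless all four terms are below $\pi/2$. In that case $\val$ is positive on $A_1$ and $A_2$ and negative on both uncovered intervals between them.

Since $F(t)$ is an increasing function of $\sin^2t$, the inequality $\val(A_i)>0$ means
\[
\sin(2\theta_i)\sin(2w_i)=\sin^2(\theta_i+w_i)-\sin^2(\theta_i-w_i)>0.
\]
If $w_1,w_2\le\pi/2$, then both centers lie in~$S$. All four coordinates are then displaced, a contradiction. So one arc, say $A_1$, contains a half circle, and hence negative points of total length at least $\pi/2$. The arc $A_2$ meets an arc $P$ of~$S$. Both uncovered intervals contain negative points, so $P$ is disjoint from~$A_1$. Therefore
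\[
L(y)\ge\pi/2+|A_2\setminus S|+|P\setminus A_2|\ge\pi-\val(A_2)=\pi/2+c(p_2,q_2).
\]
This proves \eqref{eq:claim}.

It follows that two of the four endpoints of $y$ lie within $\gamma$ of~$\partial S$. At most one neuron has no displaced coordinate. Such a neuron has an endpoint within $4\delta$ of $\pi/4$ or $5\pi/4$, which is more than $\gamma$ away from~$\partial S$. So it supplies at most one of the two endpoints. Hence $z$ is a trap of order $4$, and Lemma~\ref{lem:trap} applies.
\end{proof}

In the last construction, two neurons share one arc while a third covers two arcs and the short gap between them. Repairing this requires all three to move at once.

\begin{proof}[Proof of 3rd statement of Theorem~\ref{thm:lower}]
Measure lengths in units for which the circle has length $100(N+1)$. Let $S$ consist of
\[
P_1=[0,60],\quad P_2=[100,160],\quad P_3=[161,221],\quad P_j=[100j,100j+40]\ \ (4\le j\le N).
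\]
Let $z$ consist of $[0,40]$, $[20,60]$, $[100,221]$ and $P_4,\dots,P_N$. It represents $S'=S\cup(160,161)$, so $L(z)=1>0=L^*$. It is pinned, with pins at the boundary points of~$S'$. We show that it is a trap of order~$6$. Let $\gamma\le\delta\le1$, and let $y$ have between one and five displaced coordinates and $L(y)\le1+\gamma\le2$.

Suppose $y$ does not cover the whole gap $(160,161)$. All other gaps have length at least $40$, so no neuron meets two arcs of~$S$. Each of the $N$ arcs is met by some neuron, and hence by exactly one. The neuron $A$ meeting $P_j$ satisfies $|A\triangle P_j|\le2$, so its center and half-width are within $1$ of those of~$P_j$. The arcs $P_1,P_2,P_3$ have half-width $30$ and centers $30$, $130$ and $191$. The half-widths in $z$ are $20$ and $60.5$, and its centers are $20$, $40$, $160.5$ and $100j+20$ for $j\ge4$. So three neurons of $y$ have both coordinates displaced, whatever their indices are. This is a contradiction.

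Thus $y$ covers the short gap, and $|U\triangle S'|=L(y)-1\le\gamma$. Consequently, every boundary point of $S'$ has an endpoint of $y$ within distance~$\gamma$. Take a neuron with a displaced coordinate, and let $p\in\partial S$ be the position of one of its pins in~$z$. In $z$, all endpoints of other neurons are at least $20$ away from~$p$. In $y$, a neuron without displaced coordinates therefore has both endpoints at least $20-4\delta>\gamma$ away from~$p$. So the endpoint of $y$ near $p$ belongs to a neuron with a displaced coordinate, and Lemma~\ref{lem:trap} applies.
\end{proof}

Finally, \cite{FLW23} suggest letting $N$ grow with $r$, for instance on $N$ equally spaced arcs. In that regime no bound polynomial in $N$ and $r$ is possible. The search starts on a large plateau, and we argue as is customary for needle-in-a-haystack functions.

\begin{theorem}
\label{thm:growing}
For all $S$, $N$, $r\ge2$ and $t\ge0$, the search points $x_0,\dots,x_t$ all classify the whole circle as positive with probability at least
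\[
1-(t+1)N(1/2+1/r)^{N-1}.
\]
In particular, if $S$ has $N$ arcs, all arcs and gaps have length $\pi/N$, and $r\ge N^3$, then $T=2^{\Omega(N)}$ with probability $1-2^{-\Omega(N)}$.
\end{theorem}

\begin{proof}
Let $(y_t)$ start at $x_0$, use the same mutations and accept all of them. Its coordinates are independent. At every time, each bias is uniform and each of the $r$ centers has probability at least $1/(r+1)$. A fixed point $p$ is interior to a neuron with center $\theta$ whenever $b<r(1+\cos(\theta-p))/2$. The cosines sum to zero over the $r$ centers, so this has probability at least $r^2/(2(r+1)^2)\ge1/2-1/r$.

If $U\ne\T$, the right endpoint of some neuron is interior to no other neuron. For $y_t$ this has probability at most $N(1/2+1/r)^{N-1}$. As long as $y_0,y_1,\dots$ all cover $\T$, they have the same loss and coincide with $x_0,x_1,\dots$. A union bound over time proves the first claim.

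For the second claim, changing an entry by less than $1$ moves an endpoint by $O(r^{-1/2})=o(1/N)$. So for large $N$, no successful search point covers~$\T$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

With harmonic mutation, the \na solves every fixed union-of-arcs problem in expected polylogarithmic time without restarts. The worst-case exponent is $2$ for one neuron, $4$ for two neurons and $6$ for any larger fixed number. By the second statement of Theorem~\ref{thm:upper}, restarting after a suitable number $\Theta(\log^2 r)$ of steps gives expected time $O(\log^2 r)$. On \twoq with two neurons, restarts therefore save a factor of order $\log^2 r$.

Several questions remain. We have not determined the exponent of each individual problem for $N\ge2$, or whether surplus neurons can lower it. For $N>k$, our bound concerns the classification error and not the distance of the parameters from an optimum. Our constants partly come from compactness, so we have no upper bound to match Theorem~\ref{thm:growing}. Finally, Lemma~\ref{lem:drift} does not depend on the input dimension, but the exchange argument does, and higher dimensions would need a replacement for it.

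\begin{thebibliography}{DRWW08}

\bibitem[Cs\H{u}04]{Csu04}
Mikl\'os Cs\H{u}r\"os.
Maximum-scoring segment sets.
\emph{IEEE/ACM Transactions on Computational Biology and Bioinformatics}, 1(4):139--150, 2004.

\bibitem[DDK18]{DDK18}
Benjamin Doerr, Carola Doerr, and Timo K\"otzing.
Static and self-adjusting mutation strengths for multi-valued decision variables.
\emph{Algorithmica}, 80(5):1732--1768, 2018.

\bibitem[DRWW08]{DRWW08}
Martin Dietzfelbinger, Jonathan~E. Rowe, Ingo Wegener, and Philipp Woelfel.
Tight bounds for blind search on the integers.
In \emph{Proc.\ of STACS~2008}, 2008. arXiv:0802.2852.

\bibitem[FLW23]{FLW23}
Paul Fischer, Emil~Lundt Larsen, and Carsten Witt.
First steps towards a runtime analysis of neuroevolution.
In \emph{Proc.\ of FOGA~2023}, 2023. arXiv:2307.00799.

\bibitem[FWW24]{FWW24}
Paul Fischer, John~Alasdair Warwicker, and Carsten Witt.
A runtime analysis of bias-invariant neuroevolution and dynamic fitness evaluation.
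In \emph{Proc.\ of GECCO~2024}, 2024.

\bibitem[GN14]{GN14}
Pawe{\l} Gawrychowski and Patrick~K. Nicholson.
Encodings of range maximum-sum segment queries and applications.
arXiv:1410.2847, 2014.

\bibitem[Haj82]{Haj82}
Bruce Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with applications.
\emph{Advances in Applied Probability}, 14(3):502--525, 1982.

\bibitem[LQL$^+$25]{LQL25}
Zeqiong Lv, Chao Qian, Yun Liu, Jiahao Fan, and Yanan Sun.
Runtime analysis of evolutionary NAS for multiclass classification.
In \emph{Proc.\ of ICML~2025}, PMLR 267, pages 41648--41666, 2025.

\bibitem[LQS24]{LQS24}
Zeqiong Lv, Chao Qian, and Yanan Sun.
A first step towards runtime analysis of evolutionary neural architecture search.
arXiv:2401.11712, 2024.

\end{thebibliography}

\end{document}
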